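# Sharp Minimax Rates for Testing Whether Two Regression Functions Stay Within a Tolerance Band

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether two regression functions on $[0,1]^p$, with $p$ fixed, differ by at most $\Delta$ everywhere. Their difference is $\beta$-Hölder, and departures are measured by the $L_q$-norm of the excess over $\Delta$, with $q<\infty$. The responses have bounded conditional second moments. The covariate densities are bounded above and below, and are either known or subject, together with the regression functions, to a smoothness condition. For fixed $\Delta\in(0,1]$, we prove that the minimax separation rate is

$$(\log n/n)^{\beta/(2\beta+p)}(\log n)^{-2}.$$

The same rate holds for one-sided hypotheses and in Gaussian white noise, which closes the logarithmic gap for positivity testing left by Juditsky and Nemirovski (2002). With known densities and $q\le2$, we determine the rate at every tolerance in $[0,1]$. With known densities, fixed tolerance and $\beta$ in a compact subset of $(0,1]$, a gated test is valid without smoothness and adapts to $\beta$ at no cost in rate. Estimating the $L_1$ excess is harder than testing by exactly a factor of order $\log n$. We also obtain the sharp Euclidean rate for testing that a Gaussian mean lies in an orthant or a cube.

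## 1 Introduction

When two populations are compared through their regression functions, exact equality is rarely the hypothesis of interest. The practical question is whether the difference stays within a tolerance. The null hypothesis is then composite, and a test calibrated at the least favorable configuration (LFC) is conservative in its interior.

Peng, Huang, Tan and Zhu (2026) study this question for sparse parametric models and an integrated squared tolerance. Their statistic has the same limit at every fixed null point, and they combine it with model checks through a gate. They leave nonparametric regressions and multiple sources for future work.

Conservatism becomes a first-order obstacle once the tolerance is imposed at every covariate value, or on every source, because slack in one place can hide a violation in another. We therefore study a pointwise tolerance, the notion of closeness behind the maximal deviation in Dette et al. (2018), and ask how small a violation can be detected under arbitrary slack. Unlike Peng et al., we assume no parametric form and keep the dimension fixed.

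For exact equality, the $L_2$ separation rate is $n^{-2\beta/(4\beta+p)}$ (Ingster and Suslina, 2003). For inequalities, the closest results leave logarithmic gaps.

- Juditsky and Nemirovski (2002) showed that testing positivity of a Hölder signal is as hard as estimating the signal, up to logarithmic factors.
- For a Gaussian mean in $\mathbb R^K$, Blanchard, Carpentier and Gutzeit (2018) placed the Euclidean separation rate from an orthant between $\sqrt K(\log K)^{-3/2}$ and $\sqrt K$.
- Lepski, Nemirovski and Spokoiny (1999) estimated the $L_1$-norm of a univariate Hölder signal at rate $(n\log n)^{-\beta/(2\beta+1)}$, with a logarithmically smaller lower bound. Han, Jiao and Mukherjee (2020) proved that rate optimal over Besov balls with finite integrability index, which do not include Hölder balls.

These gaps decide whether one should test by first estimating the discrepancy. Related work includes Kania et al. (2025) on tolerant testing in norms and Zhao, Small and Su (2019) on combining conservative $p$-values.

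We make three contributions. First, we determine the separation rate for a tolerance band and for a one-sided hypothesis, in the three models of Section 2 (Theorem 1). Second, we determine the rate for estimating the $L_1$ excess and show that it is strictly slower (Theorem 2). This includes the Hölder $L_1$-norm problem above. Third, for known designs or white noise and $\beta\le1$, we remove smoothness from the null hypothesis and adapt to it under the alternative (Theorem 3). Theorem 4 gives the counterpart for independent Gaussian comparisons.

The lower bounds use the moment-matching method of the papers above. Localizing with a pilot and estimating a polynomial without bias is also an established technique (Cai and Low, 2011; Han et al., 2020). The new step is Proposition 1, which estimates pointwise polynomials of degree proportional to $\log n$ with polynomially small error. It keeps a product of multiresolution components only when their levels have a small sum. Related truncations were used for functionals of fixed order by Kerkyacharian and Picard (1996) and Robins et al. (2008).

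Section 2 sets up the problem. Section 3 constructs the test and states the rates. Section 4 adds the gate, Section 5 treats several sources, and Section 6 discusses limitations. All proofs are in the Appendix.

**Notation.** Integrals and norms of functions are taken over $[0,1]^p$. We write $a_+=\max(a,0)$ and $a\wedge b=\min(a,b)$, and $T_D$ is the Chebyshev polynomial of degree $D$. Constants, including those in $\asymp$ and $\lesssim$, may depend on $p,q,R,\alpha$ and the smoothness indices, but not on $n$ or $\Delta$. All assertions concern sufficiently large $n$.

## 2 Problem Setup and Preliminary Definitions

We observe two independent i.i.d. samples $(X_i^{(l)},Y_i^{(l)})$, $i\le n_l$, for $l=0,1$. The covariate $X^{(l)}$ has density $\pi_l$ on $[0,1]^p$, and $m_l(x)=\mathbb E(Y^{(l)}\mid X^{(l)}=x)$. Put $n=n_0\wedge n_1$ and $f=m_0-m_1$.

Fix $R\ge4$. The Hölder ball $\mathcal H(\beta,R)$ consists of the functions whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $R$, and whose top-order derivatives are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$ in the maximum norm.

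**Condition 1.** For $l=0,1$, we have $R^{-1}\le\pi_l\le R$ and $\mathbb E\{(Y^{(l)})^2\mid X^{(l)}\}\le R$.

We consider three models.

- **Model 1 (known designs).** Condition 1 holds and $\pi_0,\pi_1$ are known.
- **Model 2 (unknown designs).** Condition 1 holds, $m_l\in\mathcal H(\beta_m,R)$ and $\pi_l\in\mathcal H(\beta_\pi,R)$. The positive indices are known and satisfy
$$\beta_m\le\beta,\qquad \frac{\beta_m}{2\beta_m+p}+\frac{\beta_\pi}{2\beta_\pi+p}>\frac{\beta}{2\beta+p}.\tag{1}$$
If $\beta_m=\beta$, any $\beta_\pi>0$ suffices.
- **Model 3 (white noise).** We observe $dY=f\,dx+n^{-1/2}dW$.

For $0\le\Delta\le1$, define the excess discrepancy $d_q=\|(|f|-\Delta)_+\|_q$. With $f\in\mathcal H(\beta,R)$ under both hypotheses, we test

$$H_0:\|f\|_\infty\le\Delta\qquad\text{versus}\qquad H_1:d_q\ge\rho.\tag{2}$$

The one-sided problem is

$$H_0:f\le\Delta\qquad\text{versus}\qquad H_1:\|(f-\Delta)_+\|_q\ge\rho.\tag{3}$$

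Fix $\alpha\in(0,1)$. The minimax separation $\rho^*$ is the infimum of those $\rho$ for which some possibly randomized test has maximal type I and type II errors summing to at most $\alpha$. Define

$$\psi=\psi_n(\beta)=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+p}},\qquad \rho_0=n^{-\frac{2\beta}{4\beta+p}},\qquad \tau=\delta\Big\{\frac{\log(e\psi/\delta)}{\log n}\Big\}^2.\tag{4}$$

Here $\delta=\Delta\wedge\psi$ in problem (2) and $\delta=\psi$ in problem (3). We set $\tau=0$ when $\delta=0$.

## 3 Similarity Testing

### 3.1 Estimation of polynomial functionals

Take three disjoint parts of size $N=\lfloor n/3\rfloor$ from each sample. For indices in the second and third parts, define

$$V_i(\phi)=\sum_{l=0}^1(-1)^l\Big[\int\hat m_l\phi+\frac{\phi(X_i^{(l)})\{Y_i^{(l)}-\hat m_l(X_i^{(l)})\}}{\hat\pi_l(X_i^{(l)})}\Big].$$

This is the augmented inverse weighting of Robins, Rotnitzky and Zhao (1994). In Model 1, take $\hat m_l=0$ and $\hat\pi_l=\pi_l$. In Model 2, estimate both from the first part, as in Appendix A.1. In Model 3, sufficiency lets us generate $n$ independent copies $dY_i=f\,dx+dW_i$, and we take $V_i(\phi)=\int\phi\,dY_i$. In each case, write $\mathbb EV_i(\phi)=\int\tilde f\phi$, conditionally on the first part.

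Let $h=1/\lceil\psi^{-1/\beta}\rceil$, so that

$$h^\beta\asymp\psi,\qquad n\psi^2h^p\asymp\log n.\tag{5}$$

The grid cubes of side $h$ are called *base cubes*. Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree less than $\beta$ on the grid of side $2^{-j}h$. For an integer $J$, put

$$\theta_0=\Pi_0\tilde f,\qquad \theta_j=(\Pi_j-\Pi_{j-1})\tilde f,\qquad \theta=\Pi_J\tilde f=\sum_{j=0}^J\theta_j.$$

Let $\hat f$ estimate $\theta_0$ from the second part, using the median of means for each coefficient in a cubewise orthonormal basis.

**Lemma 1.** *There are constants $\epsilon>0$ and $A\ge2$ such that, if $2^{-J\beta}\ge n^{-\epsilon}$, the following hold with probability $1-O(1/n)$.*

(i) *$\operatorname{Var}V_i(\phi)\le C\|\phi\|_2^2$ and $\|\tilde f-f\|_\infty\le n^{-\epsilon}\psi$. In Models 1 and 3, $\tilde f=f$.*

(ii) *$\|\hat f-\theta_0\|_\infty\le A\psi$.*

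(iii) *If $f\in\mathcal H(\beta,R)$, then $\|\theta_j\|_\infty\le A\psi2^{-j\beta}$ for $1\le j\le J$, and $\|\theta-f\|_\infty\le A\psi2^{-J\beta}$.*

From now on we condition on the first two parts and work on this event.

Every polynomial $\Gamma(\theta)$ of degree at most $N$ has an unbiased U-statistic estimator $\hat\Gamma$. It replaces each monomial $\prod_{a=1}^s\int\theta\phi_a$, with $\phi_a$ in the range of $\Pi_J$, by the average of $\prod_aV_{i_a}(\phi_a)$ over distinct indices from the third part.

Products of many fine-level components make such an estimator too variable. To remove them, introduce a complex variable $z$ and set

$$u(z,x)=\frac1\psi\Big\{\theta_0(x)-\hat f(x)+\sum_{j=1}^Jz^j\theta_j(x)\Big\}.$$

Thus $u(1,x)=\{\theta(x)-\hat f(x)\}/\psi$. For real polynomials $P(x,\cdot)$, measurable in $x$, expand and truncate:

$$P\{x,u(z,x)\}=\sum_{\ell\ge0}a_\ell(x)z^\ell,\qquad P^{[J]}(x)=\sum_{\ell=0}^Ja_\ell(x),\qquad \Gamma=\int P^{[J]}.\tag{6}$$

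The functional $\Gamma$ is a polynomial in $\theta$. To describe the effect of truncation, put

$$r=2^{\beta/4},\qquad B=\frac{A}{1-1/r},\qquad \eta_0=2^pr^2(1+B/A),$$

and define a local roughness index $\eta$ by

$$v_j(x)=\frac{r^{2j}\theta_j(x)}{A\psi},\qquad \eta(x)=\max\Big\{1,\max_{1\le j\le J}|v_j(x)|^{1/j}\Big\}.$$

If $f\in\mathcal H(\beta,R)$, then $|v_j|\le r^{-2j}$ and $\eta\equiv1$.

**Proposition 1.** *There are constants $\kappa,c_0,c_1>0$ such that $J=\lfloor c_1\log n\rfloor$ satisfies $n^{-\epsilon}\le2^{-J\beta}\le n^{-c_0}$ and the following holds. Suppose that each $P(x,\cdot)$ has degree at most $\kappa\log n$, and that $|P(x,w)|\le M$ for all complex $|w|\le B+1$.*

(i) *If $\eta(x)\le\sqrt r$, then $|P^{[J]}(x)-P\{x,u(1,x)\}|\le Mn^{-c_0}$.*

(ii) *If $\eta(x)>\sqrt r$, then $|P^{[J]}(x)|\le Mn^{-c_0}\eta(x)^{2J}$.*

(iii) *If $\eta(x)\le\eta_0$ wherever $P(x,\cdot)\ne0$, then $\operatorname{sd}(\hat\Gamma)\le Mn^{-c_0}$.*

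### 3.2 A Chebyshev test for similarity

We want a score that stays bounded however much slack there is, and rises as fast as possible at the edge of the band. Chebyshev polynomials have both properties:

$$|T_D|\le1\ \text{ on }[-1,1],\qquad T_D(1+y)\ge1+D^2y\quad(y\ge0).\tag{7}$$

Put $k=\lceil q/2\rceil$, $\omega=\psi/\delta$ and $c_2=(\kappa\wedge c_0)/(12k)$. Define

$$D=\Big\lfloor\frac{c_2\log n}{\log(e\omega)}\Big\rfloor,\qquad \Delta'=\Delta+A\psi2^{-J\beta},\qquad \hat g=\hat f-\Delta',\qquad S=\{|\hat g|\le B\psi\},$$

and use in (6) the polynomials

$$P(x,w)=\mathbb I(x\in S)\,T_D\Big(1+\frac{\hat g(x)+\psi w}{B\delta}\Big)^{2k}.\tag{8}$$

The test for (3) rejects when

$$\sup_x\hat g(x)>B\psi\qquad\text{or}\qquad\hat\Gamma>2.\tag{9}$$

For (2), apply this rule to both $f$ and $-f$, and reject if either application rejects.

### 3.3 Minimax rates

**Theorem 1.** *Let $\beta>0$ and $1\le q<\infty$.*

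(i) *In Models 1–3, there is $\gamma>0$ such that problem (2) has $\rho^*\asymp\tau$, uniformly over $n^{-\gamma}\psi\le\Delta\le1$. In particular, for $\psi\le\Delta\le1$,*

$$\rho^*\asymp\frac{\psi}{(\log n)^2}.$$

(ii) *In Models 1–3, problem (3) has $\rho^*\asymp\psi/(\log n)^2$, uniformly over $0\le\Delta\le1$.*

(iii) *In Models 1 and 3 with $q\le2$, problem (2) has $\rho^*\asymp\rho_0+\tau$, uniformly over $0\le\Delta\le1$.*

*Rule (9) attains the rates in (i) and (ii), with both error probabilities tending to zero.*

Part (iii) gives the full cost of tolerance. There is no cost up to $\Delta\asymp\rho_0$. The rate is then of order $\Delta$ while $\Delta$ is polynomially smaller than $\psi$, and it saturates at $\psi/(\log n)^2$.

The next result shows that the discrepancy cannot be estimated as accurately as it can be detected.

**Theorem 2.** *In Models 1–3, for every $\beta>0$ and every fixed $\Delta\in[0,1]$,*

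$$\inf_{\hat d}\ \sup\ \mathbb E|\hat d-d_1|\asymp\frac{\psi}{\log n},$$

*where the supremum is over all laws in the model with $f\in\mathcal H(\beta,R)$.*

For $\Delta=0$ and $p=1$, this is the Hölder $L_1$-norm problem. Its rate is smaller than the upper bound of Lepski et al. (1999) by the factor $(\log n)^{1/(2\beta+1)}$.

## 4 An Adaptive Test Without Smoothness Under the Null

### 4.1 Test construction

Smoothness is itself a working model. If it fails, the truncation in (6) can create a false signal. Following the idea of pairing a similarity statistic with a model check (Peng et al., 2026), we introduce the roughness gate

$$\Xi=\int_S\sum_{j=1}^Jv_j(x)^{2\lceil J/j\rceil}\,dx.$$

This is again a polynomial in $\theta$. In (9), replace $\hat\Gamma$ by $\hat\Gamma-\hat\Xi$. The gate is subtracted because roughness alone does not violate our null hypothesis.

Given $\beta_1\in(0,1]$, run the gated test at every value $\beta_1+i/\log n\le1$, $i=0,1,\dots$, and reject if any of these tests rejects.

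### 4.2 Level and power

**Theorem 3.** *Consider Model 1 or 3 with $1\le q<\infty$, and fix $\Delta\in(0,1]$.*

(i) *The rejection probability of this test tends to zero uniformly over all measurable $f$ with $\|f\|_\infty\le\Delta$.*

(ii) *For some constant $C$, its power tends to one uniformly over $\beta\in[\beta_1,1]$ and $f\in\mathcal H(\beta,R)$ with $d_q\ge C\psi_n(\beta)/(\log n)^2$.*

By Theorem 1, the test is rate optimal at every such $\beta$. For exact equality, in contrast, adaptation costs a power of $\log\log n$ (Spokoiny, 1996).

## 5 Application to Several Sources

Suppose $K$ sources are compared with a target through independent standardized statistics. In the Gaussian idealization we observe $Z\sim\mathcal N(\mu,\mathbf I_K)$. The hypothesis that every source meets its tolerance is then an orthant or a cube. In this section, $\rho^*$ refers to Euclidean distance from the null set, and $K\to\infty$.

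**Theorem 4.**

(i) *For the null set $(-\infty,0]^K$, we have $\rho^*\asymp\sqrt K(\log K)^{-3/2}$.*

(ii) *For the null set $[-\Delta,\Delta]^K$, uniformly over $\Delta>0$ and with $\delta=\Delta\wedge\sqrt{\log K}$,*

$$\rho^*\asymp K^{1/4}+\sqrt K\,\delta\Big\{\frac{\log(e\sqrt{\log K}/\delta)}{\log K}\Big\}^2.$$

(iii) *For any test that is nondecreasing in each $Z_j$, there is $\mu$ with $\|\mu_+\|_2\ge c\sqrt{K/\log K}$ at which the rejection probability exceeds its value at $\mu=0$ by at most $o(1)$.*

Part (i) shows that the lower bound of Blanchard et al. (2018) is sharp. Monotonicity is the usual reason why $\mu=0$ is least favorable. By part (iii), every LFC test justified in this way loses a factor of order at least $\log K$.

## 6 Discussion

Approximating the kink of the discrepancy by a polynomial of degree $D$ gives resolution $1/D$. Detecting an exit from the band gives resolution $1/D^2$. Proposition 1 allows $D\asymp\log n$ over a range of width $\psi$, and the lower bounds show that neither resulting rate can be improved.

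The results concern rates. The constants are not optimized, and we make no claim about performance at moderate sample sizes. We have not treated growing dimension or dependent sources. Tolerances below $n^{-\gamma}\psi$ are not covered for unknown designs or $q>2$, and Theorem 3 does not cover $\beta>1$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

For i.i.d. variables with variance $\sigma^2$, the median of means with $O(\log n)$ blocks has error at most $C\sigma\sqrt{\log n/n}$ with probability at least $1-n^{-2}$ (Lugosi and Mendelson, 2019, Theorem 2).

In Model 2, use a cubewise orthonormal polynomial basis on a grid of side $b$. With probability $1-O(1/n)$, the median of means estimates all moments $\mathbb E\phi(X)$ and $\mathbb EY\phi(X)$ within $C\sqrt{\log n/n}$, and all within-cube Gram entries $\mathbb E\phi(X)\phi'(X)$ within $C\sqrt{\log n/(nb^p)}$. The Gram matrices have eigenvalues in $[1/R,R]$.

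Hence the projection estimator of $\pi_l$ and the cubewise least squares estimator of $m_l$ have uniform errors $O\{b^s+\sqrt{\log n/(nb^p)}\}$, with $s=\beta_\pi$ and $s=\beta_m$ respectively. Balance the two terms in each case. Then truncate $\hat\pi_l$ to $[1/R,R]$ and $\hat m_l$ to $[-R,R]$. Since

$$\tilde f-f=\sum_l(-1)^l(m_l-\hat m_l)(\pi_l/\hat\pi_l-1),$$

inequality (1) gives the bias bound in (i). The variance bound follows from Condition 1. Both are immediate in Models 1 and 3.

The range of $\Pi_0$ has $O(n)$ basis functions. Boundedly many live on each cube, and each is bounded by $Ch^{-p/2}$. A union bound and (5) give (ii).

Finally, the projections are uniformly bounded on $L_\infty$. Taylor's theorem therefore gives, for $j\le J$,

$$\|\Pi_j\tilde f-f\|_\infty\le C\psi2^{-j\beta}+Cn^{-\epsilon}\psi\le C'\psi2^{-j\beta}.$$

This proves (iii), with $A$ independent of $J$. ∎

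### A.2 Proof of Proposition 1

Let $W_1,\dots,W_N$ be i.i.d. vectors with mean $\theta$ and covariance at most $C\mathbf I$. Let $\Gamma$ be a polynomial of degree at most $N/2$. Substituting $W_i=\theta+(W_i-\theta)$ into its U-statistic gives

$$\hat\Gamma-\Gamma(\theta)=\sum_{s\ge1}\frac1{s!(N)_s}\sum_{i_1,\dots,i_s\ \mathrm{distinct}}\nabla^s\Gamma(\theta)[W_{i_1}-\theta,\dots,W_{i_s}-\theta],$$

where $(N)_s=N(N-1)\cdots(N-s+1)$. Terms with different index sets are orthogonal. Consequently, with Hilbert–Schmidt norms,

$$\mathbb E|\hat\Gamma-\Gamma(\theta)|^2\le\sum_{s\ge1}\frac{(C/n)^s}{s!}\|\nabla^s\Gamma(\theta)\|^2.\tag{10}$$

By Lemma 1(i), this applies to the $V_i$ restricted to any finite-dimensional space of piecewise polynomials. It extends to complex polynomials by taking real and imaginary parts.

Let $\Omega_j(x,\cdot)$ be the kernel of $\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. It is supported in the base cube containing $x$, and its $L_2$-norm is at most $C2^{jp/2}h^{-p/2}$. Fix $C_1$ such that

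$$\sum_{j\ge0}2^{-jp}\|\Omega_j(x,\cdot)\|_2\le C_1h^{-p/2}.\tag{11}$$

**Lemma 2.** *There is $\kappa>0$ with the following property. On the range of $\Pi_J$, let*

$$G(\vartheta)=\int Q\{x,\lambda_x(\vartheta)\}\,dx,\qquad \lambda_x(\vartheta)=b_x+\int k_x\vartheta.$$

*Suppose $k_x$ is supported in the base cube containing $x$ and $\|k_x\|_2\le C_1/(\psi h^{p/2})$. Suppose $Q(x,\cdot)$ is a polynomial of degree at most $\kappa\log n$, bounded by $M$ on the unit disc centered at $\lambda_x(\theta)$. Then $\operatorname{sd}(\hat G)\le Mh^{p/2}$.*

*Proof.* The derivative $\nabla^sG(\theta)$ is represented by the tensor $\int Q^{(s)}\{x,\lambda_x(\theta)\}k_x^{\otimes s}dx$. Cauchy's estimate gives $|Q^{(s)}|\le s!M$. Each base cube thus contributes a tensor of norm at most $h^ps!M\{C_1/(\psi h^{p/2})\}^s$.

For $s\ge1$, the $h^{-p}$ contributions have disjoint supports and are orthogonal. By (10) and (5),

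$$\operatorname{Var}\hat G\le M^2h^p\sum_{1\le s\le\kappa\log n}s!\Big(\frac C{\log n}\Big)^s\le M^2h^p\sum_{s\ge1}(C\kappa)^s.$$

Take $\kappa=1/(2C)$. ∎

Now choose $c_1$ so small that

$$2^{-J\beta}\ge n^{-\epsilon},\qquad 2J\le\kappa\log n,\qquad (2\eta_0)^{4J}\le h^{-p/4}.\tag{12}$$

By the definition of $\eta$, we have $|\theta_j(x)|\le A\psi\{\eta(x)/r^2\}^j$ for $1\le j\le J$. Together with Lemma 1(ii), this gives

$$|u(z,x)|\le A\sum_{j\ge0}r^{-j}=B\qquad\text{for }|z|\le r/\eta(x).\tag{13}$$

Cauchy's estimate yields $|a_\ell(x)|\le M\{\eta(x)/r\}^\ell$.

If $\eta(x)\le\sqrt r$, the omitted coefficients sum to at most $CMr^{-J/2}$. If $\eta(x)>\sqrt r$, then

$$|P^{[J]}(x)|\le CM\eta(x)^J\le CMr^{-J/2}\eta(x)^{2J}.$$

For the variance, let $G_z=\int P\{x,u(z,x)\}dx$ on the smaller circle $|z|=(2^p\eta_0)^{-1}$. By (11) and (13), Lemma 2 gives $\operatorname{sd}(\hat G_z)\le Mh^{p/2}$. Also,

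$$\int a_\ell=\frac1{2\pi i}\oint G_z\,z^{-\ell-1}dz.$$

Taking the U-statistic is a linear operation. Minkowski's inequality and (12) therefore give

$$\operatorname{sd}(\hat\Gamma)\le Mh^{p/2}\sum_{\ell=0}^J(2^p\eta_0)^\ell\le2Mh^{p/4}.$$

The quantities $r^{-J/2}$, $2^{-J\beta}$ and $h^{p/4}$ all decay polynomially in $n$. A sufficiently small $c_0$ proves the proposition. ∎

### A.3 Upper bounds in Theorem 1

*Parts (i) and (ii).* Take $\gamma=(c_2\wedge1)/2$. For $\omega\le n^\gamma$, we have $D\ge1$ and $\delta/D^2\asymp\tau$. Since $\gamma<c_0$,

$$\Delta'-\Delta\le A\psi n^{-c_0}=o(\tau).\tag{14}$$

In particular, $\Delta'\le2\Delta$ in problem (2).

The degree of (8) is at most $2kD\le\kappa\log n$. For $x\in S$ and $|w|\le B+1$, the argument of $T_D$ has modulus at most $4\omega$. Using $|T_D(z)|\le(2|z|+1)^D$, we may take

$$M=(9\omega)^{2kD}\le n^{6kc_2}\le n^{c_0/2}.\tag{15}$$

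Put $g=\theta-\Delta'=\hat g+\psi u(1,\cdot)$. For Hölder $f$, Proposition 1 shows that $\hat\Gamma$ estimates

$$I=\int_ST_D\{1+g/(B\delta)\}^{2k}$$

with root mean squared error at most $2n^{-c_0/2}$. By (13), $|g-\hat g|\le B\psi$.

Under the null, $g\le0$, so the first condition in (9) fails. On $S$ we have $g\ge-2B\psi$. In problem (2) we also have $g\ge-2\Delta'\ge-2B\Delta$. Thus $-2B\delta\le g\le0$ on $S$, and (7) gives $I\le1$.

Under the alternative, after replacing $f$ by $-f$ if necessary in problem (2), we have $\|(f-\Delta)_+\|_q\ge\rho/2$. If the first condition in (9) fails, then $\{g>0\}\subset S$. By (7) and $2k\ge q$,

$$I\ge\Big(\frac{D^2\|g_+\|_q}{B\delta}\Big)^{2k},\qquad \|g_+\|_q\ge\rho/2-2(\Delta'-\Delta).$$

By (14), $I\ge4$ when $\rho\ge C\tau$. Chebyshev's inequality shows that both error probabilities tend to zero.

*Part (iii).* It remains to treat $\Delta<n^{-\gamma}\psi$. In this range $\tau\asymp\Delta$ if $\Delta\ge1/n$, and $\tau\lesssim1/n$ otherwise. So $\rho_0+\tau\asymp\rho_0+\Delta$.

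Let $\Pi$ be the piecewise polynomial projection on a grid of side of order $\rho_0^{1/\beta}$. Its rank is $O(n^2\rho_0^4)$. By (10), the U-statistic for $\|\Pi f\|_2^2$ has variance at most

$$C(\|\Pi f\|_2^2/n+\rho_0^4)\le C\rho_0^2(\|\Pi f\|_2^2+\rho_0^2).$$

Under the null, $\|\Pi f\|_2\le\Delta$. Under the alternative, $q\le2$ gives $\|\Pi f\|_2\ge\rho-C\rho_0$. Chebyshev's inequality separates the hypotheses when $\rho$ is a sufficiently large multiple of $\rho_0+\Delta$. ∎

### A.4 Lower bounds in Theorem 1

Let $1/n\le\delta\le\psi$ and $\omega=\psi/\delta$. Partition the domain into cubes $I$ of side $b=1/\lceil\delta^{-1/\beta}\rceil$. Fix a smooth function $0\le\varphi\le1$, supported inside the unit cube and equal to one on a set of measure at least $1/2$. Let $\varphi_I$ be its rescaled copy on $I$, and put

$$f_t=\Delta+c_3\delta\sum_It_I\varphi_I,\qquad |t_I|\le1.$$

For a small $c_3\le1$, these functions belong to $\mathcal H(\beta,R)$, and in Model 2 also to $\mathcal H(\beta_m,R)$.

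In the regression models, assume by symmetry that $n_0=n$. Take $Y^{(1)}=0$ and $Y^{(0)}=\Delta+\xi$, where $\xi=\pm1$ has conditional mean $f_t(X^{(0)})-\Delta$. In Model 2, take uniform designs. Condition 1 holds.

**Lemma 3.** *Let $D=\lceil C_2\log n/\log(e\omega)\rceil$, with $C_2$ sufficiently large. Suppose probability measures $\nu_0,\nu_1$ on $[-1,1]$ have the same first $D$ moments. Then the two mixture laws obtained by drawing the $t_I$ independently from $\nu_0$ or from $\nu_1$ have total variation distance $o(1)$, uniformly in $\delta$.*

*Proof.* Given the design, different cubes are independent under either mixture. Relative to $t_I=0$, the likelihood ratio of cube $I$ is

$$\prod_i\{1+t_I\xi_ic_3\delta\varphi_I(X_i^{(0)})\}=\sum_{s\ge0}t_I^sA_{I,s}.$$

Put $\lambda=Rn\delta^2b^p$. Orthogonality of products of signs, followed by averaging over the design, gives

$$\mathbb E_0A_{I,s}^2\le\binom ns(\lambda/n)^s\le\lambda^s/s!.$$

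In Model 3, the Hermite expansion of the Gaussian likelihood ratio has the same form and satisfies $\mathbb E_0A_{I,s}^2\le\lambda^s/s!$.

The terms with $s\le D$ cancel between the mixtures. Their total variation distance is therefore at most

$$\sum_I\sum_{s>D}\mathbb E_0|A_{I,s}|\le b^{-p}\sum_{s>D}(e\lambda/D)^{s/2}.$$

Now $\lambda\le R\omega^{-2}\log n$ and $\log(e\omega)\le\omega$. Hence $e\lambda/D\le1/(e\omega)$ when $C_2\ge e^2R$. The last display is then at most $Cn^{p/\beta-C_2/2}$, which tends to zero for large $C_2$. ∎

We use priors of the kind in Juditsky and Nemirovski (2002) and Blanchard et al. (2018). Put $y=1/(4D^2)$. Let $x_0,\dots,x_D$ be the extremal points of $T_D(1+2x)$ on $[-1,0]$, with Lagrange polynomials $L_i$. The signs of $L_i(y)$ agree with those of $T_D(1+2x_i)$, so

$$\sum_i|L_i(y)|=T_D(1+2y)\le\cosh(2D\sqrt y)<2.$$

Consider two measures. The first puts mass $L_i(y)_+$ at each $x_i$. The second puts mass $\{-L_i(y)\}_+$ at each $x_i$ and mass one at $y$. By the interpolation formula, they agree on polynomials of degree at most $D$. Their common total mass is below two.

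Normalizing gives $\nu_0$ supported in $[-1,0]$ and $\nu_1$ with $\nu_1\{y\}\ge1/2$. Under $\nu_0$, we have $\Delta-\delta\le f_t\le\Delta$, so the null holds. Under $\nu_1$, with probability tending to one, at least a third of the $t_I$ equal $y$. On that event,

$$\|(f_t-\Delta)_+\|_q\ge c_3\delta y/6\gtrsim\tau.$$

Lemma 3 gives $\rho^*\gtrsim\tau$ whenever $\delta\ge1/n$. This proves the lower bounds in (i) and (ii).

For (iii), it remains to show $\rho^*\gtrsim\rho_0$, since $\tau\lesssim\rho_0$ for $\Delta<1/n$. We use Ingster's construction. Take $b=1/\lceil\rho_0^{-1/\beta}\rceil$, and compare $f=0$ with $f=c_4\rho_0\sum_It_I\varphi_I$ for independent random signs $t_I$. In Model 1, use responses $\pm1$. The mixture satisfies

$$1+\chi^2\le\{\cosh(Rnc_4^2\rho_0^2b^p)\}^{b^{-p}}\le\exp(R^2c_4^4/2).$$

For small $c_4$, this gives $\rho^*\ge c_4\rho_0/4$ when $\Delta\le c_4\rho_0/2$.

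For larger $\Delta$, we already have $\tau\gtrsim\rho_0$, because $\psi/\rho_0$ grows polynomially. Indeed, $\tau\asymp\Delta$ up to $\Delta=\sqrt{\psi\rho_0}$, and $\tau\ge\sqrt{\psi\rho_0}/(\log n)^2$ beyond that point. ∎

### A.5 Proof of Theorem 2

We use two classical results of Bernstein. The best uniform approximation error of $|t|$ on $[-1,1]$ by polynomials of degree $D$ is of order $1/D$. A polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit disc.

*Upper bound.* It suffices to estimate $\int(f-\Delta)_+$ and to repeat the construction for $-f$. Put $g=\theta-\Delta$ and $\hat g=\hat f-\Delta$. Let $Q$ have degree $D=\lfloor c\log n\rfloor$ and approximate $t_+$ within $C/D$ on $[-1,1]$. Set

$$P(x,w)=\begin{cases}3B\psi\,Q\big[\{\hat g(x)+\psi w\}/(3B\psi)\big],&|\hat g(x)|\le B\psi,\\ \psi w,&\hat g(x)>B\psi,\\0,&\hat g(x)<-B\psi.\end{cases}$$

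Since $|g-\hat g|\le B\psi$,

$$\int P\{x,u(1,x)\}dx+\int_{\hat g>B\psi}\hat g=\int g_++O(\psi/D)=\int(f-\Delta)_++O(\psi/D).$$

Here $M\le C\psi3^D$. For small $c$, Proposition 1 estimates the first integral with root mean squared error $O(\psi n^{-c_0/2})$. The second integral is known. Truncating the estimator to $[0,R]$ makes the exceptional event of Lemma 1 contribute $O(1/n)$ to the risk.

*Lower bound.* Use Lemma 3 with $\delta=\psi$, so that $D\asymp\log n$. Duality for best approximation gives probability measures $\nu_0,\nu_1$ on $[-1,1]$ with $D$ matching moments, whose means of $|t|$ differ by at least $c/D$ (Cai and Low, 2011, Lemma 1). Their means of $t_+$ differ by half as much.

For fixed $\Delta>0$ and large $n$,

$$d_1(f_t)=c_3\psi\Big(\int\varphi\Big)b^p\sum_I(t_I)_+.$$

For $\Delta=0$, replace $(t_I)_+$ by $|t_I|$. The two prior means of $d_1$ differ by at least $c\psi/\log n$, while its prior standard deviations are $O(\psi b^{p/2})=o(\psi/\log n)$. An estimator with maximal risk below a sufficiently small multiple of $\psi/\log n$ would distinguish the mixtures, contradicting Lemma 3. ∎

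### A.6 Proof of Theorem 3

First fix $\beta\le1$. Then $\Pi_j$ averages over cubes, $\tilde f=f$, and $S$ is a union of base cubes. We analyze the test for one sign.

*Null mean.* Suppose $|f|\le\Delta$. Averaging preserves the band, so $g=\theta-\Delta'\le0$ and $\hat g\le A\psi\le B\psi$. The first condition in (9) fails.

On a base cube in $S$, the nonnegative function $\Delta'-f$ has mean at most $(A+B)\psi$. Its mean on a subcube of level $j$ therefore lies in $[0,2^{jp}(A+B)\psi]$. Hence, on $S$,

$$|\theta_j|\le2^{jp}(A+B)\psi,\qquad \eta\le\eta_0.\tag{16}$$

Consider $x\in S$. If $\eta(x)\le\sqrt r$, then (13) applies at $z=1$. As in A.3, $P\{x,u(1,x)\}\le1$.

If $\eta(x)>\sqrt r$, some $j$ has $|v_j(x)|=\eta(x)^j$. The integrand of $\Xi$ is then at least $\eta(x)^{2J}$.

Proposition 1(i)–(ii) and (15) now give

$$\Gamma\le1+n^{-c_0/2}(1+\Xi).$$

Since $\Xi\ge0$, we obtain $\Gamma-\Xi\le1+n^{-c_0/2}$.

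*Variances.* The bound $\eta\le\eta_0$ on $S$ holds under the null by (16), and also for every Hölder $f$. Thus $\operatorname{sd}(\hat\Gamma)\le n^{-c_0/2}$ in both cases.

For the $j$th term of $\Xi$, apply Lemma 2 with

$$\lambda_x(\theta)=v_j(x)/\eta_0^j,\qquad Q(x,w)=\mathbb I(x\in S)(\eta_0^jw)^{2\lceil J/j\rceil}.$$

The kernel condition follows from (11), and the degree condition from (12). On $S$, we have $|\lambda_x(\theta)|\le1$. Since $j\lceil J/j\rceil\le2J$, the polynomial is bounded by $(2\eta_0)^{4J}$ on the required disc. Consequently, $\operatorname{sd}(\hat\Xi)\le Jh^{p/4}$.

Chebyshev's inequality shows that the type I error is $O(n^{-c})$ for some $c>0$.

*Power.* For Hölder $f$, the bound $|v_j|\le r^{-2j}$ gives $\Xi\le Jr^{-4J}=o(1)$. So $\hat\Xi=o_P(1)$, and the power argument of A.3 is unchanged.

*Adaptation.* All constants can be chosen uniformly over $\beta\in[\beta_1,1]$. A union bound over the $O(\log n)$ grid values proves (i). Given $\beta$, let $\beta'$ be the largest grid value not exceeding it. Then $\mathcal H(\beta,R)\subset\mathcal H(\beta',R)$ and $\psi_n(\beta')\le C\psi_n(\beta)$. The test at $\beta'$ proves (ii). ∎

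### A.7 Proof of Theorem 4

*Parts (i) and (ii).* Replace integrals by averages over coordinates and $n$ by $K$. Put $\psi=\sqrt{\log K}$ and $\rho_0=K^{-1/4}$, and define $\delta$ and $\tau$ as in (4). Euclidean distances are $\sqrt K$ times the averaged distances.

With an independent $\xi\sim\mathcal N(0,\mathbf I_K)$, the vectors $Z+\xi$ and $Z-\xi$ are independent. Use the first as $\hat f$. Then $u_j=(\mu_j-\hat f_j)/\psi$ satisfies $\max_j|u_j|\le B=3$ with probability tending to one.

Let $P$ have degree at most $(\log K)/4$ and be bounded by $M$ on $|w|\le4$. Its unbiased Hermite estimator at $u_j$, based on $Z_j-\xi_j$, has variance

$$\sum_{s\ge1}\Big(\frac2{\log K}\Big)^s\frac{P^{(s)}(u_j)^2}{s!}\le M^2\sum_{1\le s\le(\log K)/4}s!\Big(\frac2{\log K}\Big)^s\le M^2.$$

An average over coordinates thus has standard deviation at most $MK^{-1/2}$. This replaces Proposition 1 in A.3, with $\Delta'=\Delta$. It gives the upper bound $C\tau$ for $\delta\ge K^{-\gamma}\psi$. For smaller $\delta$, use $\sum_j(Z_j^2-1)$, which has mean $\|\mu\|_2^2$ and variance $4\|\mu\|_2^2+2K$.

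For the lower bounds, take $\mu_j=\Delta+\delta t_j$, with $\Delta=0$ for the orthant. The proof of Lemma 3 applies with $K$ cubes and $\lambda=\delta^2=\omega^{-2}\log K$. The priors of A.4 give the bound $c\tau$ for $\delta\ge1/K$. The prior $\mu_j=\pm cK^{-1/4}$ and the final comparison in A.4 give the bound $c\rho_0$.

*Part (iii).* Put $z_*=2\sqrt{\log K}$ and $\mu_*=(\log2)/z_*$. Draw each $\mu_j$ independently and uniformly from $\{\mu_*,-2z_*\}$. With probability tending to one, $\|\mu_+\|_2\ge\mu_*\sqrt{K/3}$.

Let $\phi$ denote the standard normal density. On $[-z_*,z_*]$ we have $\phi(z-\mu_*)/2\le\phi(z)$. Couple $Z_j$ with a standard normal variable $Z_j^0$ so that they agree on this part of the mixture. All but $O(K^{-2})$ of the remaining mixture mass lies below $-z_*$, and $\mathbb P(Z_j^0<-z_*)\le K^{-2}$.

Thus $Z\le Z^0$ coordinatewise with probability $1-O(1/K)$. For a nondecreasing test, the prior average of the rejection probability exceeds its value at zero by at most $o(1)$. The claim follows. ∎
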